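# Square-Root Slowdown of the Parallel Inexact Levenberg–Marquardt Method on Large Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by cadastral problems with millions of unknowns, we study how the linear rate of the Parallel Inexact Levenberg–Marquardt method (PILM) depends on the number $n$ of unknowns, under Gaussian errors of a fixed size. We construct connected, uniformly well-conditioned planar networks of coordinate, baseline and distance observations, with a single local minimizer, on which PILM needs $\Omega(\sqrt n\log(1/\varepsilon))$ iterations with probability 0.99. The bound holds for all damping parameters, inner iteration counts and step sizes at most one, provided the partition keeps designated pairs of points together. We then prove that the exponent is sharp for the local rate. On every network of such observations with bounded degrees and weights, quadratic growth, observed coordinates at all points and sufficiently small noise, suitably damped PILM converges locally to the global minimizer with factor at most $1-c/\sqrt n$, with probability 0.99. The noise threshold does not depend on $n$. Finally, a network containing many isolated angle observations has, with high probability, no stationary point.

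**Keywords:** Levenberg–Marquardt method; nearly separable problems; network adjustment; lower bounds; random Hessians.

## 1 Introduction

In network adjustment, the positions of many points in the plane are recovered from noisy local measurements by solving

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x),\qquad F(\mathbf x)=\tfrac12\|\mathbf R(\mathbf x)\|^2, \tag{1}$$

where $\mathbf R$ collects the weighted residuals. Such problems are nearly separable: the unknowns split into blocks joined by few residuals [2]. Fodor, Jakovetić, Krejić and Malaspina [1] exploit this structure in PILM, which approximates each Levenberg–Marquardt (LM) step by block Jacobi iterations. For smooth residuals they show that accumulation points are stationary. Under an error bound and a smallness condition, they also obtain local linear convergence at nonzero residuals [1, Theorems 3.1 and 3.2].

The method is intended for very large problems, but the dependence of its convergence factor on $n$ is left open. One may hope that there is none. In the tests of [1] every point has a coordinate observation, and for distance networks of bounded degree this bounds the condition number of the Gauss–Newton matrix independently of $n$.

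This paper makes three contributions.

1. **A lower bound.** On an explicit family of networks, PILM needs order $\sqrt n$ iterations per digit, however its damping, inner iterations and step sizes in $(0,1]$ are chosen (Theorem 3.1). The partition must keep certain pairs of points together. The bound covers classical LM, holds at every fixed noise level, and applies even when the method starts at the true coordinates.
2. **A matching local upper bound.** Consider any network of coordinate, baseline and distance observations that satisfies the bounded geometry and small noise assumptions of Section 2. The Hessian at its global minimizer has on average at most $Cnt^2$ eigenvalues below $t$ (Theorem 3.2). Thus $O(\sqrt n)$ iterations per digit suffice locally (Theorem 3.3). No separability is assumed.
3. **An obstruction for angles.** With many isolated angle observations, $F$ typically has no stationary point (Theorem 4.1). The global theorem of [1] therefore cannot be extended to the nonsmooth angle residuals used in its experiments.

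The relation between the Gauss–Newton rate and the curvature of the model is classical [4]. It appears in the LM analysis of [3] and in the condition numbers of [5]. These results concern a fixed problem. When the number of unknowns is fixed, additional random data make Gauss–Newton faster [6], in contrast to what happens here. Probabilistic estimates are available for conic condition numbers in terms of algebraic degree [7], and for Gauss–Newton under Wishart perturbations [8]. We know of no earlier sharp bound in terms of the network size.

The closest idea comes from physics. Gurarie and Chalker [9], following Il'in and Karpov, observe for a single random oscillator that a Jacobian factor suppresses small curvatures at a minimum. They expect this to persist in large systems whose soft modes are localized. We prove both the suppression and the necessary localization for distance networks. The argument adapts Wegner's averaging [10] and the fractional moment method [11]. Those methods were devised for independent random potentials, whereas each entry of our Hessian may depend on all the data through the minimizer.

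Section 2 describes the model and the method. Section 3 proves the lower and upper bounds, and Section 4 treats angles. Throughout, $\|\cdot\|$ is the 2-norm, and $c,C$ are positive constants that may change from line to line.

## 2 Network Adjustment and the PILM Method

Let $\mathbf x$ collect the points $\mathbf p_i\in\mathbb R^2$, and let $\mathbf x^\circ$ be the true configuration. For an edge $e=(i,j)$ put $\mathbf u_e=\mathbf u_e(\mathbf x)=\mathbf p_i-\mathbf p_j$. Coordinate, baseline and distance observations have residuals

$$w_i(\mathbf p_i-\mathbf a_i),\qquad w_e(\mathbf u_e-\mathbf b_e),\qquad w_e(\|\mathbf u_e\|-d_e),$$

respectively. The weights are inverse standard deviations, and we choose the unit of length so that they are all at least one. Baselines do not occur in [1] and may be absent here.

**Assumption N1.** *Every point has one coordinate observation. The components of $\boldsymbol\xi=-\mathbf R(\mathbf x^\circ)$ are independent standard normal variables, except that each distance error is conditioned on $d_e>0$.*

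**Assumption N2.** *All weights are at most $w$. Each point lies on at most $\Delta$ edges and has at most $\Delta(r+1)^2$ points within $r$ hops, for every $r\ge0$.*

**Assumption N3.** *Every observed distance has true value at least $D>0$.*

Thus small noise means large $D$. We call $\mathbf x$ *regular* if $\mathbf u_e\ne0$ for all distance edges, and write $S$ for the set of regular stationary points.

Set $\Lambda=(1+2\Delta)w^2$. As in multidimensional scaling [12], expanding the squares gives

$$F(\mathbf x)=\tfrac12\mathbf x^\top L\mathbf x-\sum_e w_e^2d_e\|\mathbf u_e\|+\text{affine terms},\qquad I\preceq L\preceq\Lambda I, \tag{2}$$

where $L$ is constant. Here and below, sums over $e$ run over distance edges.

At a regular point define $\boldsymbol\tau_e\in\mathbb R^n$ so that $\boldsymbol\tau_e^\top\mathbf y$ is the component of $\mathbf u_e(\mathbf y)$ perpendicular to $\mathbf u_e(\mathbf x)$. Then $\|\boldsymbol\tau_e\|^2=2$. With $J$ the Jacobian of $\mathbf R$,

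$$J^\top J=L-\sum_e w_e^2\boldsymbol\tau_e\boldsymbol\tau_e^\top,\qquad 
\nabla^2F=L-\sum_e\kappa_e\boldsymbol\tau_e\boldsymbol\tau_e^\top,\qquad \kappa_e=\frac{w_e^2d_e}{\|\mathbf u_e\|}. \tag{3}$$

Both matrices are at most $\Lambda I$, and the coordinate observations give $J^\top J\succeq I$. If $W$ is the diagonal matrix of coordinate weights, we can also write

$$\nabla F(\mathbf x)=W^2\big(\Psi(\mathbf x,\mathbf d,\mathbf b)-\mathbf a\big),\qquad \partial_{\mathbf x}\Psi=W^{-2}\nabla^2F, \tag{4}$$

where $\Psi$ does not depend on $\mathbf a$.

**Lemma 2.1.** *Call data with $\mathbf d>0$ generic if $F$ has a unique global minimizer $\mathbf x^*$, this point is regular, and $H=\nabla^2F(\mathbf x^*)\succ0$. Generic data form an open set of probability one, on which $\mathbf x^*$ is a smooth function of the data.*

*Proof.* Minimizers exist because $F$ is coercive. Suppose that $\mathbf u_e(\mathbf x)=0$ for a distance edge, and take $\mathbf y$ with $\mathbf u_e(\mathbf y)\neq0$. For small $s>0$, (2) gives

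$$F(\mathbf x+s\mathbf y)+F(\mathbf x-s\mathbf y)-2F(\mathbf x)\le\Lambda s^2\|\mathbf y\|^2-2sw_e^2d_e\|\mathbf u_e(\mathbf y)\|<0.$$

Hence local minimizers are regular.

Fix $\mathbf d,\mathbf b$. The function $\mathbf a\mapsto\frac12\|W\mathbf a\|^2-\min F$ is convex, and every minimizer supplies a subgradient $W^2\mathbf x^*$. Almost everywhere differentiability gives uniqueness. Sard's theorem applied to $\Psi$ gives $\det H\neq0$ almost surely. Openness and smoothness follow from coercivity and the implicit function theorem. ∎

We write $\mathcal N(t)$ for the number of eigenvalues of $H$ below $t$.

Given a partition of the unknowns, split $J^\top J=P+B$, where $P$ is the block diagonal part. We consider the following method, whose iterates are assumed regular.

**Algorithm 2.1 (PILM with free parameters).** At iteration $k$:

1. Evaluate $\mathbf g^k=\nabla F(\mathbf x^k)$, $P^k$ and $B^k$. Choose $\mu_k\ge0$ and $\ell_k\ge1$.
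2. Starting from $\mathbf y^0=0$, compute $\mathbf y^{l+1}=-(P^k+\mu_kI)^{-1}(\mathbf g^k+B^k\mathbf y^l)$ for $0\le l<\ell_k$.
3. Choose $\alpha_k\in(0,1]$ and set $\mathbf x^{k+1}=\mathbf x^k+\alpha_k\mathbf y^{\ell_k}$.

**Remark 2.1.** The choices may depend arbitrarily on the data. They include the line search and all the damping rules of [1]. A partition with one block gives classical LM.

## 3 Convergence Analysis

### 3.1 Lower Bound

Take any network as a backbone and select $N$ of its points as hubs. For each hub $\mathbf h$ add two points $\mathbf p,\mathbf q$ at true distance $D$ from each other, with:

- coordinate observations of weight one;
- one observation of their distance, of weight $w$;
- baseline observations of $\mathbf p-\mathbf h$ and $\mathbf q-\mathbf h$, of weight one.

We call this the *tied* network. Omitting these baselines gives the *untied* network, whose pairs use only observation types from [1]. We assume N1, and we assume that each pair lies within one block of the partition.

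For each pair use the orthogonal coordinates $\mathbf z=(\mathbf p-\mathbf q)/\sqrt2$ and $(\mathbf p+\mathbf q)/\sqrt2$. Apply the same transformation to its two coordinate residuals and to its two baseline residuals. The hub cancels in the difference, so every residual that involves $\mathbf z$ involves no other variable. Up to a constant, these residuals contribute

$$f(\mathbf z)=\frac\beta2\|\mathbf z-\mathbf m\|^2+w^2\Big(\|\mathbf z\|-\frac d{\sqrt2}\Big)^2. \tag{5}$$

In the untied network, $\beta=1$ and $\mathbf m=(\mathbf a_p-\mathbf a_q)/\sqrt2$. In the tied network, $\beta=2$ and $\mathbf m$ is the average of that vector and $(\mathbf b_p-\mathbf b_q)/\sqrt2$.

For $\mathbf m\ne0$, all stationary points of $f$ lie on the line $\mathbb R\mathbf m$. Its only local minimizer is

$$\mathbf z^*=\frac{\beta\|\mathbf m\|+\sqrt2w^2d}{\beta+2w^2}\,\frac{\mathbf m}{\|\mathbf m\|}. \tag{6}$$

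Put $\rho=D/4$. The next lemma shows that a pair with small $\mathbf m$ can only rotate slowly.

**Lemma 3.1.** *Let $t\le1/2$. Suppose that $d\ge D$, $0<\|\mathbf m\|\le t\rho$ and $\|\mathbf z^0\|\ge\rho$, and that the angle $\phi_0$ between $\mathbf z^0$ and $\mathbf m$ is at most $\pi/2$. Then every run of Algorithm 2.1 satisfies*

$$\operatorname{dist}(\mathbf z^k,\mathbb R\mathbf m)\ge\frac{2\rho}{\pi}\,\phi_0(1-t)^k\qquad(k\ge0).$$

*Proof.* The change of variables acts inside a block, and $J^\top J$ does not couple $\mathbf z$ to other variables. The corresponding rows of $B^k$ therefore vanish. Hence the $\mathbf z$-component of every $\mathbf y^l$, $l\ge1$, is the exact LM step for (5).

Write $\mathbf n=\mathbf z^k/\|\mathbf z^k\|$. The Gauss–Newton matrix of (5) is $\beta I+2w^2\mathbf n\mathbf n^\top$, so

$$\mathbf z^{k+1}=r\,\mathbf n+\sigma_2(I-\mathbf n\mathbf n^\top)\mathbf m,\qquad 
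r=(1-\sigma_1)\|\mathbf z^k\|+\sigma_1\frac{\beta\mathbf m^\top\mathbf n+\sqrt2w^2d}{\beta+2w^2},$$

where

$$\sigma_1=\frac{\alpha_k(\beta+2w^2)}{\beta+2w^2+\mu_k}\in(0,1],\qquad \sigma_2=\frac{\alpha_k\beta}{\beta+\mu_k}\in(0,1].$$

Since $\beta\le2w^2$, the fraction in $r$ is at least $\frac12(d/\sqrt2-\|\mathbf m\|)\ge\rho$. By induction, $r\ge\rho$ and $\|\mathbf z^k\|\ge\rho$ at every step.

Let $\phi_k$ be the angle between $\mathbf z^k$ and $\mathbf m$. The step turns $\mathbf z^k$ towards $\mathbf m$ by

$$\arctan\big(\sigma_2\|\mathbf m\|\sin\phi_k/r\big)\le t\phi_k.$$

Thus $(1-t)\phi_k\le\phi_{k+1}\le\phi_k$. The claim follows from $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$. ∎

**Theorem 3.1.** *For the networks and partitions above, there are $c,C>0$, depending only on $w$ and $D$, such that the following hold for $\eta\in(0,1)$ and $N\ge C/\eta$.*

*i) Let $\mathbf x^0=\mathbf x^\circ$ or, in the tied network, $\mathbf x^0=\mathbf a$. With probability at least $1-\eta$, every run of Algorithm 2.1 satisfies*

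$$\operatorname{dist}(\mathbf x^k,S)\ge c\,\max\Big\{1,\frac{\sqrt N}{k+2}\Big\}\exp\Big(-\frac{Ck}{\sqrt{\eta N}}\Big)\qquad\text{for all }k\ge0.$$

*ii) With probability at least $1-\eta$, for almost every $\mathbf x^0$ near $\mathbf x^*$, every run satisfies*

$$\liminf_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|^{1/k}\ge1-\frac{C}{\sqrt{\eta N}}.$$

*iii) $\mathbb E\,\mathcal N(t)\ge cNt^2$ for $0<t\le1$.*

*Proof.* Fix one of the starting rules in i). For $t\le1/2$, call a pair *$t$-slow* if it satisfies the hypotheses of Lemma 3.1 with $\phi_0\ge\pi/4$.

These events are independent across pairs, and each has probability at least $c_1t^2$, with $c_1=c_1(D)>0$. Indeed, $d\ge D$ has probability at least $1/2$ and is independent of the other conditions. If $\mathbf x^0=\mathbf x^\circ$, then $\|\mathbf z^0\|=D/\sqrt2$, and the Gaussian vector $\mathbf m$ only has to lie in a sector of radius $t\rho$. If $\mathbf x^0=\mathbf a$ in the tied network, then $(\mathbf z^0,\mathbf m)$ is a nondegenerate Gaussian vector in $\mathbb R^4$. Its density is bounded below on $\{\rho\le\|\mathbf z^0\|\le2\rho,\ \|\mathbf m\|\le\rho\}$, and the same sector estimate applies.

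Let $t_0=(6/(c_1\eta N))^{1/2}$, which is at most $1/2$ for $N\ge C/\eta$. For $t=2^it_0\le1/2$, Chebyshev's inequality bounds the probability of fewer than $c_1Nt^2/2$ slow pairs by

$$\frac4{c_1Nt^2}=\frac{2\eta}3\,4^{-i}.$$

Sum over $i$ and use monotonicity in $t$. With probability at least $1-\eta$, there are at least $c_1Nt^2/8$ pairs that are $t$-slow, simultaneously for all $t\in[t_0,1/2]$.

On $S$, each pair has $\mathbf z\in\mathbb R\mathbf m$. Different pairs occupy orthogonal coordinates, so Lemma 3.1 gives

$$\operatorname{dist}(\mathbf x^k,S)\ge c\sqrt N\,t\,e^{-2tk}.$$

Taking $t=\max\{t_0,1/(k+2)\}$ proves i).

On the same event there is a $t_0$-slow pair. By (6) it has $\|\mathbf z^*\|>\rho$. Lemma 3.1 therefore applies, with $\phi_0>0$, to almost every starting point near $\mathbf x^*$. This proves ii).

Finally, the tangential eigenvalue of $\nabla^2f(\mathbf z^*)$ is $\beta\|\mathbf m\|/\|\mathbf z^*\|$. It is below $2t$ for every $t$-slow pair, which proves iii). ∎

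**Remark 3.1.** Let the backbone be a square grid of $N$ hubs joined by baselines, with unit weights. The tied network is then connected, has $n=6N$ unknowns, and satisfies N2 with $\Delta=12$. Cutting it into $K$ squares leaves $O(\sqrt{NK})$ coupling residuals. Its objective is a strictly convex quadratic plus the terms (5), so it almost surely has exactly one local minimizer.

Nevertheless, accuracy $\varepsilon$ requires at least $c\sqrt{\eta n}\log(c/\varepsilon)$ iterations from $\mathbf x^0=\mathbf a$, the initial guess used in [1]. For $1\le k\le\sqrt{\eta n}$, even the root mean square error per point is at least $c/k$. The constants deteriorate exponentially in $D^2$, so the effect appears earliest when coordinate errors are comparable to the observed distances.

### 3.2 Upper Bound

In this subsection N1–N3 hold, and all constants depend only on $w$ and $\Delta$. The quantities in (3) are evaluated at $\mathbf x^*$.

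Indices $i,j$ now denote scalar coordinates, and $o$ denotes a scalar observation. We write $\delta(\cdot,\cdot)$ for the least number of hops between the points involved in two coordinates, edges or observations. Define

$$G=H^{-1},\qquad\theta=1-\frac1{2\Lambda}\ge\frac56,\qquad Y_i=6\sum_o\theta^{\delta(i,o)}\xi_o^2,$$

with $\theta^\infty=0$.

Call a distance edge *compressed* if $d_e>(1+\frac1{2\Lambda})\|\mathbf u_e\|$. By (3), we have $\sum_ew_e^2\boldsymbol\tau_e\boldsymbol\tau_e^\top\preceq\Lambda I$. Together with $J^\top J\succeq I$, this gives

$$H=H_0-\sum_{e\text{ compressed}}\kappa_e\boldsymbol\tau_e\boldsymbol\tau_e^\top,\qquad \tfrac12I\preceq H_0\preceq\Lambda I. \tag{7}$$

Moreover, $0\le\boldsymbol\tau_e^\top H\boldsymbol\tau_e\le2\Lambda-4\kappa_e$, so $\kappa_e\le\Lambda/2$.

At a fixed noise level, compressed edges cannot be excluded as $n$ grows. We first show that they require large errors nearby, using Widman's hole-filling argument [13].

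**Lemma 3.2.** *The following hold.*

*i) The point carrying coordinate $i$ in $\mathbf x^*$ is within $\sqrt{Y_i}$ of its true position.*

*ii) If $i$ belongs to an endpoint of a compressed edge $e$, then $\max\{d_e,D\}\le8\Lambda\sqrt{Y_i}$.*

*iii) There is a constant $\epsilon>0$ such that $\mathbb E\exp(\epsilon\sum_{i\in A}Y_i)\le e^{|A|}$ for every set $A$ of coordinates.*

*Proof.* Let $U_r$ be the set of points within $r$ hops of $i$. Let $V_r$ be the sum of their squared displacements from the truth, and put $X_r=\sum_{\delta(i,o)\le r}\xi_o^2$.

Consider the squared residuals that involve a point of $U_r$. At $\mathbf x^*$, the coordinate residuals alone contribute at least $V_r/2-X_r$. Now reset the points of $U_r$ to their true positions. Since the norm is 1-Lipschitz, the total becomes at most $2X_r+2w^2\Delta(V_{r+1}-V_r)$. No other residual changes, so global minimality gives

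$$V_r\le6X_r+4w^2\Delta(V_{r+1}-V_r).$$

As $4w^2\Delta\le2\Lambda-1$, we obtain $V_r\le\theta V_{r+1}+6(1-\theta)X_r$. The sequence $V_r$ is bounded, and iteration yields

$$V_0\le6(1-\theta)\sum_{r\ge0}\theta^rX_r=Y_i.$$

This is i).

For ii), note that $|\xi_e|\le\sqrt{Y_i/6}$, and that $Y_j\le Y_i/\theta$ at the other endpoint. Part i) gives $d_e-\|\mathbf u_e\|\le3\sqrt{Y_i}$. Compression then implies

$$d_e\le3(2\Lambda+1)\sqrt{Y_i}\le7\Lambda\sqrt{Y_i}.$$

The bound on $D$ follows from $D\le d_e+|\xi_e|$.

For iii), write $\sum_{i\in A}Y_i=\sum_oc_o\xi_o^2$. By N2 there is a constant $C_0$ with $c_o\le C_0$ and $\sum_oc_o\le C_0|A|$. The density of each $\xi_o$ is at most twice the standard normal density. Hence, for $0\le s\le1/4$,

$$\mathbb Ee^{s\xi_o^2}\le1+2\big((1-2s)^{-1/2}-1\big)\le e^{4s}.$$

Take $\epsilon=1/(4C_0)$ and use independence. ∎

The next estimate takes the place of independence of the entries of $H$.

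**Lemma 3.3.** *For every set $A$ of coordinates,*

$$\mathbb E\Big[\det G_{AA}\,\exp\Big(-\frac\epsilon2\sum_{i\in A}Y_i\Big)\Big]\le\epsilon^{-|A|/2}.$$

*Proof.* Fix all data except the coordinate errors $\boldsymbol\xi_A$. On the generic set consider the map $\boldsymbol\xi_A\mapsto\mathbf v=(\mathbf x^*-\mathbf x^\circ)_A$. By (4), its Jacobian is $G_{AA}W_{AA}$, whose determinant is at least $\det G_{AA}$.

This map is injective. The objectives for two values of $\boldsymbol\xi_A$ differ by a function of $\mathbf x_A$ alone. If their minimizers agree on $A$, uniqueness forces them to agree everywhere, and (4) then determines $\boldsymbol\xi_A$.

A change of variables now gives

$$\int\det G_{AA}\,e^{-\epsilon\|\mathbf v\|^2/2}\,d\boldsymbol\xi_A\le(2\pi/\epsilon)^{|A|/2}.$$

The density of $\boldsymbol\xi_A$ is at most $(2\pi)^{-|A|/2}$, and $\|\mathbf v\|^2\le\sum_{i\in A}Y_i$ by Lemma 3.2. ∎

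**Lemma 3.4.** *There is $D_0=D_0(w,\Delta)$ such that, if $D\ge D_0$, then*

$$\mathbb E|G_{ij}|^{1/2}\le C\theta^{\delta(i,j)/4}\qquad\text{for all }i,j.$$

*Proof.* For $i=j$, apply the Cauchy–Schwarz inequality with Lemmas 3.2 iii) and 3.3.

Let $i\ne j$. Let $Z$ consist of $i$, $j$ and the coordinates of all endpoints of compressed edges, and let $Z'$ be its complement. By (7), the spectrum of $H_{Z'Z'}$ lies in $[1/2,\Lambda]$. The Schur complement $T=(G_{ZZ})^{-1}$ therefore has the expansion

$$T=H_{ZZ}-\Lambda^{-1}\sum_{r\ge0}H_{ZZ'}\big(I-H_{Z'Z'}/\Lambda\big)^rH_{Z'Z}.$$

The $r$-th summand has norm at most $\Lambda^2\theta^r$, and its entries vanish between coordinates more than $r+2$ hops apart. As for inverses of band matrices [14], it follows that

$$|T_{ll'}|\le C\theta^{\delta(l,l')}\qquad(l,l'\in Z). \tag{8}$$

We use the following path formula, valid for any positive definite $T$ [15]:

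$$(T^{-1})_{ij}=\sum_{\pi}(-1)^kT_{\pi_0\pi_1}\cdots T_{\pi_{k-1}\pi_k}\,\frac{\det T_{Z\setminus\pi,\,Z\setminus\pi}}{\det T}. \tag{9}$$

The sum runs over sequences $\pi=(\pi_0,\dots,\pi_k)$ of distinct elements of $Z$ from $i$ to $j$. By Jacobi's complementary minor identity, the last fraction equals $\det G_{\pi\pi}$.

Put $y_0=(D/(8\Lambda))^2$. For any fixed sequence $\pi$ of distinct coordinates, let $E_\pi$ be the event that $Y_{\pi_l}\ge y_0$ for all $0<l<k$. By Lemma 3.2 ii), $E_\pi$ holds whenever $\pi$ occurs in (9). Write $\Sigma=\sum_{l=0}^kY_{\pi_l}$. Then

$$\begin{aligned}\mathbb E\big[(\det G_{\pi\pi})^{1/2}\mathbf 1_{E_\pi}\big]
&\le\Big(\mathbb E\big[\det G_{\pi\pi}\,e^{-\epsilon\Sigma/2}\big]\Big)^{1/2}\Big(e^{-\epsilon y_0(k-1)/2}\,\mathbb Ee^{\epsilon\Sigma}\Big)^{1/2}\\
&\le C^ke^{-\epsilon y_0(k-1)/4}.\end{aligned}$$

Apply subadditivity of the square root to (9), insert (8), and take expectations. The triangle inequality gives

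$$\prod_{l=1}^k\theta^{\delta(\pi_{l-1},\pi_l)/2}\le\theta^{\delta(i,j)/4}\prod_{l=1}^k\theta^{\delta(\pi_{l-1},\pi_l)/4}.$$

By N2, the last product sums to at most $C^k$ over all intermediate coordinates. Thus, with $C_1$ independent of $D$,

$$\mathbb E|G_{ij}|^{1/2}\le\theta^{\delta(i,j)/4}\sum_{k\ge1}C_1^ke^{-\epsilon y_0(k-1)/4}.$$

Choose $D_0$ so that $C_1e^{-\epsilon y_0/4}\le1/2$ whenever $D\ge D_0$. ∎

For distance edges $e,f$, possibly equal, define

$$\Gamma_{ef}=\boldsymbol\tau_e^\top G\boldsymbol\tau_f,\qquad\Theta_{ef}=\min\{1,\ |\Gamma_{ef}|/\Gamma_{ee}\}.$$

The exponent two comes from the following lemma.

**Lemma 3.5.** *If $D\ge D_0$, then for every $M>0$,*

$$\mathbb P\big(e\text{ is compressed and }\Gamma_{ee}\Theta_{ef}>M\big)\le CM^{-2}\theta^{\delta(e,f)/8}.$$

*Proof.* **Step 1: the conditional law of $d_e$.** By (4) and Lemma 2.1, the map $(\mathbf a,\mathbf d,\mathbf b)\mapsto(\mathbf x^*,\mathbf d,\mathbf b)$ is a diffeomorphism from the generic set onto an open set $\mathcal C$. Its inverse is given by $\mathbf a=\Psi(\mathbf x^*,\mathbf d,\mathbf b)$. The density of $(\mathbf x^*,\mathbf d,\mathbf b)$ is therefore proportional to

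$$\mathbf 1_{\mathcal C}\,\det H\;e^{-\|\boldsymbol\xi\|^2/2}.$$

Condition on $\mathbf x^*$, $\mathbf b$ and all distances except $s=d_e$, and denote this information by $\mathcal F$. Call $s$ *admissible* if the resulting triple lies in $\mathcal C$.

If $s$ is admissible, so is every $s'\in(0,s)$. Indeed, by (2), replacing $s$ by $s'$ and updating $\mathbf a=\Psi$ changes the objective by a constant plus

$$w_e^2(s-s')\big(\|\mathbf u_e(\mathbf x)\|-\mathbf n^\top\mathbf u_e(\mathbf x)\big),\qquad\mathbf n=\frac{\mathbf u_e(\mathbf x^*)}{\|\mathbf u_e(\mathbf x^*)\|}.$$

This function is convex, nonnegative and zero at $\mathbf x^*$. So $\mathbf x^*$ remains the unique minimizer and remains nondegenerate.

Put $\nu=w_e^2/\|\mathbf u_e\|$, so that $H(s)=H(0)-s\nu\boldsymbol\tau_e\boldsymbol\tau_e^\top$ with $H(0)\succ0$. The rank-one update formulas give a number $s_*$, larger than every admissible $s$, such that

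$$\det H(s)\propto s_*-s,\qquad\Gamma_{ee}=\frac1{\nu(s_*-s)}.$$

They also show that the direction of $G\boldsymbol\tau_e$ does not depend on $s$. Hence $\Theta=\Theta_{ef}$ is determined by $\mathcal F$. On admissible values, the conditional density of $s$ is $(s_*-s)\varphi(s)$, where $\varphi(s)$ is a constant multiple of $e^{-\|\boldsymbol\xi(s)\|^2/2}$.

**Step 2: comparison with smaller distances.** Let $i$ be a coordinate of an endpoint of $e$. The vector $\boldsymbol\xi(s)$ is affine in $s$, with derivative of norm at most $2w^2$. Only the error of $e$ and the coordinate errors of its endpoints change. Consequently $\sqrt{Y_i(s)}$ is $C$-Lipschitz, and

$$|(\log\varphi)'(s)|\le C\sqrt{Y_i(s)}. \tag{10}$$

Let $E$ be the set of admissible $s$ for which the event in the lemma occurs, and suppose it is nonempty. On $E$ we have $0<s_*-s<\Theta/(\nu M)$. Choose $s_1\in E$ with $\varphi(s_1)\ge\frac12\sup_E\varphi$. Then

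$$\mathbb P(E\mid\mathcal F)\le\frac{\varphi(s_1)\,\Theta^2}{\nu^2M^2}. \tag{11}$$

Let $h=\min\{1,s_1\}$. At $s_1$ the edge is compressed, so $\|\mathbf u_e\|<s_1$. Lemma 3.2 ii) gives

$$\frac1{\nu h}\le\max\{1,s_1\}\le1+8\Lambda\sqrt{Y_i(s_1)}.$$

Every $s\in(s_1-h,s_1)$ is admissible. For these $s$, (10) and the Lipschitz bound yield

$$\frac{\varphi(s_1)}{\nu^2h^2}\le\varphi(s)\,e^{C(1+\sqrt{Y_i(s)})}.$$

Multiply by $s_*-s\ge s_1-s$ and integrate over this interval. We obtain

$$\frac{\varphi(s_1)}{2\nu^2}\le\mathbb E\big[e^{C(1+\sqrt{Y_i})}\mid\mathcal F\big].$$

**Step 3: averaging.** Insert the last bound in (11) and take expectations. By Cauchy–Schwarz and Lemma 3.2 iii), the probability in the lemma is at most

$$2M^{-2}\,\mathbb E\big[\Theta^2e^{C(1+\sqrt{Y_i})}\big]\le CM^{-2}(\mathbb E\,\Theta^4)^{1/2}.$$

Since $\Gamma_{ee}\ge2/\Lambda$, we have $\Theta^4\le\Theta^{1/2}\le C|\Gamma_{ef}|^{1/2}$. Also, $|\Gamma_{ef}|$ is bounded by a sum of at most sixteen terms $|G_{ll'}|$ with $\delta(l,l')\ge\delta(e,f)$. Lemma 3.4 completes the proof. ∎

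**Theorem 3.2.** *Let N1–N3 hold with $D\ge D_0(w,\Delta)$. There is $C=C(w,\Delta)$ such that*

$$\mathbb E\,\mathcal N(t)\le Cnt^2\qquad\text{for all }t>0.$$

*Proof.* Since $\mathcal N(t)\le n$, we may assume $t\le1/4$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $H$ with eigenvalues below $t$. Let $U$ be the matrix with columns $\boldsymbol\tau_e$, for $e$ compressed.

For a unit vector $\mathbf y$ in the range of $\Pi$, (7) and $\kappa_e\le\Lambda/2$ give

$$\frac\Lambda2\|U^\top\mathbf y\|^2\ge\frac12-t\ge\frac14.$$

Since $G\succeq\Pi/t$, the matrix $U^\top GU$ has at least $\mathcal N(t)$ eigenvalues of size at least $1/(2\Lambda t)$. Its entries are the numbers $\Gamma_{ef}$ for compressed $e,f$.

By N2 we can choose $c_2>0$ such that $c_2\sum_f(1+\delta(e,f))^{-4}<1/(2\Lambda)$ for every $e$. Call a compressed edge $e$ *exceptional* if some distance edge $f$ satisfies

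$$\Gamma_{ee}\Theta_{ef}>M_{ef}:=\frac{c_2}{t(1+\delta(e,f))^4}.$$

Edges in different components have $\Gamma_{ef}=0$ and can be ignored.

Take two compressed edges that are not exceptional, ordered so that $\Gamma_{ee}\ge\Gamma_{ff}$. Positive semidefiniteness gives $|\Gamma_{ef}|\le\Gamma_{ee}$, and hence

$$|\Gamma_{ef}|=\Gamma_{ee}\Theta_{ef}\le M_{ef}.$$

Deleting the exceptional rows and columns of $U^\top GU$ therefore leaves a symmetric matrix with absolute row sums below $1/(2\Lambda t)$. By eigenvalue interlacing, $\mathcal N(t)$ is at most the number of exceptional edges. Lemma 3.5 and N2 now give

$$\mathbb E\,\mathcal N(t)\le Ct^2\sum_{e,f}(1+\delta(e,f))^8\theta^{\delta(e,f)/8}\le Cnt^2.\qquad∎$$

**Theorem 3.3.** *Let N1–N3 hold with $D\ge D_0(w,\Delta)$, and let $\eta\in(0,1)$. Run Algorithm 2.1 with any partition, any $\ell_k\ge1$, $\mu_k=2\Lambda$ and $\alpha_k=1$. With probability at least $1-\eta$, every run starting sufficiently close to $\mathbf x^*$ satisfies*

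$$\limsup_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|^{1/k}\le1-c\sqrt{\eta/n},\qquad c=c(w,\Delta)>0.$$

*Proof.* By Theorem 3.2 and Markov's inequality, $\lambda=\lambda_{\min}(H)\ge c\sqrt{\eta/n}$ with probability at least $1-\eta$.

Both $J^\top J$ and $P^k$ lie between $0$ and $\Lambda I$, so $\|B^k\|\le\Lambda$. Put $A_k=P^k+2\Lambda I$ and $E_k=A_k^{-1/2}B^kA_k^{-1/2}$. Then $\|E_k\|\le1/2$, and the step is $-Q_k\mathbf g^k$ with

$$Q_k=A_k^{-1/2}\Big(\sum_{l=0}^{\ell_k-1}(-E_k)^l\Big)A_k^{-1/2}.$$

The middle factor has its spectrum in $[1/2,2]$. Hence $I/(6\Lambda)\preceq Q_k\preceq I/\Lambda$.

By (2), $F$ is a quadratic with Hessian at most $\Lambda I$ plus a concave function. Therefore

$$F(\mathbf x^{k+1})\le F(\mathbf x^k)-(\mathbf g^k)^\top Q_k\mathbf g^k+\frac\Lambda2\|Q_k\mathbf g^k\|^2\le F(\mathbf x^k)-\frac{\|\mathbf g^k\|^2}{12\Lambda}. \tag{12}$$

On a small ball around $\mathbf x^*$ we have $\nabla^2F\succeq\lambda I/2$, and so

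$$\|\nabla F(\mathbf x)\|^2\ge\lambda\big(F(\mathbf x)-F(\mathbf x^*)\big)\ge\frac{\lambda^2}4\|\mathbf x-\mathbf x^*\|^2.$$

By uniqueness and coercivity, this ball contains all sublevel sets of $F$ with level close enough to $F(\mathbf x^*)$. By (12), the iterates stay in such a set. Thus $F(\mathbf x^k)-F(\mathbf x^*)$ contracts by the factor $1-\lambda/(12\Lambda)$ at each step, and the upper limit is at most $1-\lambda/(24\Lambda)$. ∎

**Remark 3.2.** This damping is the rule $\mu_k=\max\{\mu_{\min},C_\mu\|B^k\|\}$ of [1], with $\mu_{\min}=2\Lambda$ and $C_\mu=2$. By (12), the line search of [1] accepts the full step if its constant is at most $1/(12\Lambda)$.

The networks of Remark 3.1 with $D\ge D_0(w,12)$ satisfy the hypotheses of all three theorems. Hence Theorem 3.2 is sharp in both $n$ and $t$, and Theorem 3.3 is sharp in $n$. In particular, the best local error bound constant in [1, Assumption E4], which is $\lambda_{\min}(H)$ in the limit of small neighborhoods, has order $n^{-1/2}$ on these networks.

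## 4 Networks with Angle Observations

The experiments of [1] also use angles. We show that even Lemma 2.1 then fails, at every noise level.

An *isolated triple* consists of three points $p_1,p_2,p_3\in\mathbb C$ with coordinate observations of weight one, one observation $\gamma$ of the angle $\vartheta=\arg\frac{p_3-p_2}{p_1-p_2}$, and no other observations. All errors are independent and Gaussian. With $\mathbf x=(p_1,p_2,p_3)$, the triple contributes

$$\tfrac12\|\mathbf x-\mathbf a\|^2+\tfrac12w^2(\vartheta-\gamma)^2.$$

We call a configuration stationary if $p_1,p_3\ne p_2$ and the gradient vanishes for some local branch of $\vartheta$. This covers every convention for wrapping angles.

**Theorem 4.1.** *Suppose a network contains $N$ isolated triples that are translates of one true configuration and have the same weight $w>0$. There is $c>0$, depending only on that configuration and $w$, such that $F$ has no stationary point with probability at least $1-e^{-cN}$.*

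*Proof.* By independence and translation invariance, it suffices to find a nonempty open set of data for which one triple has no stationary point.

Let $\mathbf v(s,\vartheta)$ be the vector $(1-s,\,0,\,se^{\mathrm i\vartheta})$ minus its mean. Every configuration with $p_1,p_3\ne p_2$ has the form

$$\mathbf x=\zeta\mathbf 1+z\,\mathbf v(s,\vartheta),\qquad\zeta,z\in\mathbb C,\quad z\ne0,\quad 0<s<1.$$

Varying $\zeta,z,s$ leaves the angle unchanged. At a stationary point, $\mathbf x$ is therefore the orthogonal projection of $\mathbf a$ onto the complex span of $\mathbf 1$ and $\mathbf v$, and

$$\partial_s\chi=0,\qquad\text{where }\chi(s,\vartheta,\mathbf a)=|\langle\mathbf a,\mathbf v\rangle|^2/\|\mathbf v\|^2. \tag{13}$$

The gradient of $\vartheta$ with respect to $p_1$ has norm $1/|p_1-p_2|$. Stationarity and the projection property thus also give

$$w^2|\vartheta-\gamma|=|p_1-a_1|\,|p_1-p_2|\le2\|\mathbf a\|^2. \tag{14}$$

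For $\mathbf a_0=(3,-2,-1)$ and $\vartheta=\pi$ we compute

$$\chi=\frac{3(3-2s)^2}{2(1-s+s^2)},\qquad\partial_s\chi=-\frac{3(3-2s)(1+4s)}{2(1-s+s^2)^2}<0\quad\text{on }[0,1].$$

By compactness and homogeneity in $\mathbf a$, there is $r>0$ such that $\partial_s\chi<0$ on $[0,1]$ whenever $|\vartheta-\pi|<2r$ and $\|\mathbf a/t-\mathbf a_0\|<r$ for some $t>0$.

Fix $t$ so small that $2\|\mathbf a\|^2<w^2r$ for all such $\mathbf a$, and require $|\gamma-\pi|<r$. On this open set of data, (14) forces $|\vartheta-\pi|<2r$ at any stationary point. This contradicts (13). ∎

When all points have coordinate observations and the line search tolerances are summable, the iterates of [1] are bounded. They then have accumulation points, and on the event of Theorem 4.1 none is stationary. This does not contradict [1, Theorem 3.1], whose smoothness assumptions exclude angle residuals. It shows that those assumptions cannot be relaxed to include them.

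## 5 Conclusion

Consider networks of coordinate, baseline and distance observations with bounded geometry and small fixed noise. In the worst case over this class, the best local convergence factor of PILM is $1-\Theta(n^{-1/2})$ at any fixed confidence level. Constant damping and one inner iteration attain this order. On our examples, no other damping rule, inner accuracy or backtracking strategy improves it. The cause is the curvature omitted by the Gauss–Newton model in a few small parts of the network. The lower bound does not apply to methods that use this curvature or take longer steps.

The upper bound is local, and we have not quantified its neighborhood. We also do not claim it at the noise level of the experiments in [1]. For connected networks with only coordinate and distance observations, the exact exponent remains open. Theorem 3.3 bounds it by $1/2$ at small noise, while the heuristic of [9] suggests $2/5$ when the rotational symmetry in (5) is absent.
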